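# An adaptive stochastic Newton–Raphson method for arbitrary exogenous errors with polynomially decaying averages

Claude

*Autonomous unpublished manuscript*

**Abstract:** The zero θ of an unknown function M on ℝ^d is to be estimated from one observation per step. The function points away from θ, grows at most linearly, and has at θ an unknown Jacobian H with positive definite symmetric part. The errors may be any sequence, independent of the statistician's randomization, whose averages are O(n^{-δ}) for some unknown δ > 0. A martingale difference sequence with bounded conditional variances may be added to them. A randomized Newton–Raphson process is constructed which estimates H consistently. Almost surely its error is −H^{-1} times the mean of the observation errors, up to a remainder described below, and its quadratic cost does not exceed that of the linear problem with known H, up to a factor 1 + o(1) and a term o(log n). This yields Anbar's efficient normal limit under weaker conditions, and the corresponding limits for dependent and heavy-tailed errors. Randomization, and some observations away from the current estimate, are shown to be necessary for these almost sure results.

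*AMS subject classification:* 62L20, 62L05.

*Key words and phrases:* Adaptive stochastic approximation, Robbins–Monro procedure, dependent errors, randomized design.

## 1. Introduction

Let $M$ be a function with a zero at $\theta$. At the $n$th stage of an experiment a point $X_n$ is selected and $Y_n=M(X_n)+Z_n$ is observed. If $M(x)=\alpha(x-\theta)$ with $\alpha$ known, the Robbins–Monro (1951) recursion with the Newton–Raphson coefficient can be solved exactly:

$$X_{n+1}=X_n-Y_n/(n\alpha),\qquad X_{n+1}-\theta=-\bar Z_n/\alpha. \tag{1}$$

Here and below a bar denotes the average of the first $n$ terms. For i.i.d. errors with mean zero and variance $\sigma^2$, (1) gives the asymptotic variance $\sigma^2/\alpha^2$. The adaptive problem is to do as well when $M$ is nonlinear and its slope $\alpha$ at $\theta$ is unknown.

Venter (1967) solved this problem with observations taken in pairs. Anbar (1978, Theorem 3) solved it with single observations, by substituting a truncated least squares slope for $\alpha$. He assumed that $|M(x)|>K_0|x-\theta|$, that bounds $\alpha_1<\alpha<\alpha_2<2K_0$ are known, and that the errors are nondegenerate martingale differences with bounded moments of an order above two. For i.i.d. errors with finite variance, Lai and Robbins (1979, 1981) relaxed the restrictions on the slope. They also showed that the cost $\sum_{k\le n}(X_k-\theta)^2$ is asymptotic to $\sigma^2\alpha^{-2}\log n$, as it is in (1). Wei (1987) obtained a multivariate version with a Venter-type estimate of the Jacobian.

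Other efficient methods answer somewhat different questions. Averaging (Polyak and Juditsky (1992)) gives an efficient estimate, but the design points are not efficient and the cost is of larger order. Recent stochastic Newton methods such as that of Godichon-Baggioni, Portier and Sallé (2026) use observations of the derivative.

Less is known for general errors. Kersting (1977) approximated the non-adaptive process by weighted sums of independent variables, and Ruppert (1982) obtained such a representation for dependent errors. Schwabe (1986), whose result is the closest to ours that we know of, treated an adaptive process with martingale or weakly dependent errors under moment conditions. For long memory and heavy tails, Chandak et al. (2026) give rates of convergence. Least squares meets an obstacle as soon as the errors are correlated. For example, let $Z_k=\epsilon_k+\epsilon_{k-1}$ with independent standard normal $\epsilon_k$. Even in the ideal design (1), $\mathrm E(X_k-\theta)Z_k=-1/(\alpha(k-1))$, which is of the same order as $\mathrm E(X_k-\theta)^2$.

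The identity (1), however, holds for every sequence of errors. One may therefore ask whether adaptation needs a probabilistic model for the errors at all. We show that it does not, provided that their averages decay polynomially and that they do not react to the statistician's random choices. Martingale differences with bounded conditional variances, which may react to those choices, can be added. Under conditions (M1)–(M3) below, in any dimension and without prior bounds on the Jacobian $H$, we construct estimates $\theta_n$ such that almost surely, for every $q>1$,

$$\theta_{n+1}-\theta=-H^{-1}\bar Z_n+o\Big(z_n+\Big(n^{-1}\sum_{k\le n}z_k^q\Big)^{1/q}\Big), \tag{2}$$

where $z_n=|\bar Z_n|+n^{-1/2}$, and

$$\sum_{k\le n}|X_k-\theta|^2\le(1+o(1))\sum_{k\le n}|H^{-1}\bar Z_k|^2+o(\log n). \tag{3}$$

Moreover $\mathrm P(X_n=\theta_n)\to1$. Thus one procedure attains Anbar's limit and the Lai–Robbins cost, and also inherits the limit law of the sample mean for weakly dependent, long-memory and heavy-tailed errors (Corollary 2).

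The procedure differs from Anbar's. A vanishing fraction of the observations is taken at randomly displaced points, and Theorem 4 shows that this cannot be avoided. The idea of using symmetric random inputs against arbitrary noise comes from linear regression (Goldenshluger and Polyak (1993), Granichin (2002)). The difference quotients are Venter's, and they are combined by an M-estimate in the sense of Huber (1964). The new difficulty is that the displacements must be negligible in (2) and (3), although the size of the errors is unknown and may change erratically. Lemma 2 shows that the spread of the past estimates measures this size often enough.

## 2. The results

The function $M:\mathbb R^d\to\mathbb R^d$ is Borel measurable and satisfies the following conditions.

**(M1)** $\inf\{\langle x-\theta,M(x)\rangle:\epsilon<|x-\theta|<\epsilon^{-1}\}>0$ for every $0<\epsilon<1$.

**(M2)** $M(x)=H(x-\theta)+o(|x-\theta|)$ as $x\to\theta$, with $H+H^T$ positive definite.

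**(M3)** $|M(x)|\le K|x-\theta|$ for some $K$ and all $x$.

Let $\mathcal F_0\subset\mathcal G_1\subset\mathcal F_1\subset\mathcal G_2\subset\cdots$ be σ-fields. Here $\mathcal G_n$ is generated by $\mathcal F_{n-1}$ and the random numbers, if any, drawn just before the $n$th observation. These numbers are independent of $\mathcal F_{n-1}$. The initial estimate $\theta_1$ is $\mathcal F_0$-measurable.

Fix a design constant $\gamma\in[\frac12,1]$; the principal case is $\gamma=\frac12$. We assume that $Z_n=e_n+\zeta_n+\rho_n$, with $\mathcal F_n$-measurable terms satisfying the following conditions for some $\delta>0$.

**(Z1)** The whole sequence $\{e_n\}$ is $\mathcal F_0$-measurable, and $\bar e_n=O(n^{-\delta})$ a.s.

**(Z2)** $\mathrm E(\zeta_n|\mathcal G_n)=0$ and $\sup_n n^{2\gamma-1}\mathrm E(|\zeta_n|^2|\mathcal G_n)<\infty$ a.s.

**(Z3)** $\bar\rho_n=O(n^{-\gamma-\delta})$ a.s.

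**Remark.** For $d=1$, (M1)–(M3) are Anbar's conditions on $M$ without the linear lower bound. His errors correspond to $\gamma=\frac12$ and $e_n=\rho_n=0$. The term $\rho_n$ may depend on the design in any way, and serves to include Markovian errors. Neither $H$, $K$, $\delta$ nor the decomposition of $Z_n$ is known to the statistician.

For $j\ge0$ let $N_j=\{2^j,\dots,2^{j+1}-1\}$ be the $j$th *block*, and put

$$L_j=\log(j+4),\qquad \ell_j=\lceil 2^jL_j^{-5}\rceil,\qquad \eta_j=\exp(-j/L_j).$$

Note that $\ell_j\le2^{j-1}$ for $j\ge1$, that $\eta_j$ decreases, and that $\eta_{j+1}/\eta_j\to1$. The procedure has three parts.

*The design.* At the beginning of block $j\ge1$ draw, independently and uniformly, a sign $\xi_j=\pm1$, one of the $d$ coordinate vectors $v_j$, and a time $\tau_j\in\{2^j,\dots,2^{j+1}-\ell_j\}$. Write $I(s)=\{s,\dots,s+\ell_j-1\}$ and $I_j=I(\tau_j)$. Let

$$c_j=2^{-j}\sum_{n\le2^j}\theta_n,\quad r_j=2^{-\gamma j}+2^{-j}\sum_{n\le2^j}|\theta_n-c_j|,\quad h_j=L_j^2r_j,\quad Q_j=c_j+\xi_jh_jv_j. \tag{4}$$

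The $n$th observation is taken at

$$X_n=\begin{cases}Q_j&\text{if }n\in I_j\text{ and }|Q_j-\theta_m|\le j^{-2}\text{ for }\tau_j\le m\le n,\\ \theta_n&\text{otherwise.}\end{cases} \tag{5}$$

*The slope.* Put $W_j=\xi_j(\ell_jh_j)^{-1}\sum_{n\in I_j}Y_n$. At time $n$ let $J=\lfloor\frac12(\log n)^{1/2}\rfloor$, so that $W_1,\dots,W_J$ are available. Let $\psi_J(x)=J^{1/4}\arctan(J^{-1/4}x)$. For coordinate vectors $v,v'$ define

$$F_n(b)=\sum_{j=1}^J1\{v_j=v\}\Big(1-\frac{|c_j-\theta_n|}{h_j}\Big)^+\psi_J(\langle v',W_j\rangle-b). \tag{6}$$

Unless all the weights vanish, $F_n$ is strictly decreasing and has a unique zero. For $n\in N_k$, the entry $\langle v',B_nv\rangle$ of the matrix $B_n$ is this zero truncated to $[-L_k,L_k]$. If the sum is empty or all the weights vanish, the entry is 0. The weights discard, with hindsight, those displacements which were shorter than the distance to the root.

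*The recursion.* Let $D_n=B_1+\dots+B_n$. Call $n\in N_j$ a *Newton step* if, for all $2^j\le m\le n$,

$$D_m\text{ is invertible},\qquad\|D_m^{-1}\|\le L_j/m,\qquad\Big|\sum_{k=2^j}^mY_k\Big|\le2^j\eta_j. \tag{7}$$

Define

$$\theta_{n+1}=\theta_n-G_nY_n,\qquad G_n=\begin{cases}D_n^{-1}&\text{at a Newton step},\\ n^{-1}I&\text{otherwise.}\end{cases} \tag{8}$$

In the proofs we take $\theta=0$ and $\delta<\frac12$. For almost sure statements we may also assume that the supremum in (Z2) is at most a constant $\sigma_0^2$. Indeed, replacing $\zeta_n$ by zero whenever $n^{2\gamma-1}\mathrm E(|\zeta_n|^2|\mathcal G_n)>\sigma_0^2$ preserves the assumptions, and changes nothing on an event whose probability tends to one as $\sigma_0\to\infty$. The martingale $\sum n^{\delta-1}\zeta_n$ then converges, so Kronecker's lemma gives $\bar Z_n=O(n^{-\delta})$ a.s. Constants $C$, and those implied by $O$, may depend on the sample path but not on $n$, $j$ or $J$.

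Each block $N_j$ consists of at most two *segments*: the Newton steps, followed by the other steps. Since $\|B_n\|\le dL_j$, we have within each segment

$$\|G_n\|\le L_j2^{-j},\quad\|G_{n+1}-G_n\|\le dL_j^34^{-j},\quad\|G_n^{-1}\|\le dL_j2^{j+1},\quad\|G_{n+1}^{-1}-G_n^{-1}\|\le dL_j. \tag{9}$$

Put $\mu_j=2^{-j}\sum_{n\le2^j}|\theta_n|$. By (4),

$$|c_j|\le\mu_j,\qquad r_j\le2\mu_j+2^{-\gamma j},\qquad|Q_j|\le3L_j^2(\mu_j+2^{-\gamma j}). \tag{10}$$

The following lemma concerns a single sample path and will be used twice.

**Lemma 1.** *Let $X_n$ be given by (4) and (5), and suppose that $\theta_{n+1}=\theta_n-n^{-1}f_n-g_n$. Assume that $\sum g_n$ converges and that, for some $\kappa>0$ and all large $n$,*

$$\langle X_n,f_n\rangle\ge\kappa|X_n|^2,\qquad|f_n|\le C|X_n|.$$

*Put $\varepsilon_n=\sum_{k\ge n}g_k$ and $\varepsilon_j^*=2^{-j/2}+\max_{2^j\le n\le2^{j+1}}|\varepsilon_n|$. Then for some $0<\lambda<1$,*

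$$\mu_j+\max_{n\in N_j}|\theta_n|=O\Big(\sum_{i\le j}\lambda^{j-i}\varepsilon_i^*\Big).$$

**Proof.** The sequence $u_n=\theta_n-\varepsilon_n$ satisfies $u_{n+1}=u_n-f_n/n$. Let $j$ be large and $n\in N_j$. If $X_n=\theta_n$, then for a suitable $C_0$,

$$\begin{aligned}|u_{n+1}|^2&\le|u_n|^2-\frac\kappa n|\theta_n|^2+\frac Cn|\varepsilon_n|^2\le\Big(1-\frac\kappa{2n}\Big)|u_n|^2+\frac{\kappa}{4n}(C_0\varepsilon_j^*)^2\\&\le\Big(1-\frac\kappa{4n}\Big)\max(|u_n|,C_0\varepsilon_j^*)^2.\end{aligned}$$

Such a step therefore multiplies $(|u_n|-C_0\varepsilon_j^*)^+$ by at most $1-\kappa/(8n)$, and the block contains at least $2^{j-1}$ such steps. By (10), the other steps increase this quantity by a total of at most $C\ell_j2^{-j}|Q_j|\le CL_j^{-3}(\mu_j+\varepsilon_j^*)$. Hence, with $\Delta_j=C(\varepsilon_j^*+L_j^{-3}\mu_j)$,

$$|u_{2^{j+1}}|\le e^{-\kappa/32}|u_{2^j}|+\Delta_j,\qquad\max_{2^j\le n\le2^{j+1}}|\theta_n|\le|u_{2^j}|+\Delta_j.$$

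The second inequality gives $\mu_{j+1}\le\frac12(\mu_j+|u_{2^j}|+\Delta_j)$. Thus $m_j=\max(|u_{2^j}|,\mu_j/2)$ satisfies

$$m_{j+1}\le\max(e^{-\kappa/32},\tfrac34)\,m_j+\Delta_j\le\lambda m_j+C\varepsilon_j^*$$

for some $\lambda<1$ and all large $j$. Iteration proves the lemma. ∎

**Theorem 1.** *Under (M1)–(M3) and (Z1)–(Z3), the process (4)–(8) satisfies almost surely*

$$2^{-j}\sum_{n\le2^j}|\theta_n-\theta|+\max_{n\in N_j}|\theta_n-\theta|=O(\eta_j^{1/2}).$$

*In particular $\theta_n\to\theta$, $X_n\to\theta$, $h_j\to0$, and $X_n=Q_j$ throughout $I_j$ for all large $j$.*

**Proof.** Take $f_n=M(X_n)$ and $g_n=Z_n/n+(G_n-I/n)Y_n$ in Lemma 1. Summation by parts gives $\sum_{k\ge n}Z_k/k=O(n^{-\delta})$. The second term of $g_n$ vanishes except at Newton steps. By (7), (9) and summation by parts, its partial sums within $N_j$ are $O(L_j^3\eta_j)$. Therefore

$$\varepsilon_j^*=O\Big(2^{-\delta j}+\sum_{i\ge j}L_i^3\eta_i\Big)=O(\eta_j^{1/2}).$$

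Let $u_n=\theta_n-\varepsilon_n$ and $x_n=|X_n-u_n|$. By (5), $x_n\le j^{-2}+\varepsilon_j^*$ on $N_j$. So $x_n$ is bounded and $\sum x_n/n<\infty$. Since $\langle X_n,M(X_n)\rangle\ge0$,

$$|u_{n+1}|^2\le|u_n|^2+\frac{2K}{n}x_n|X_n|+\frac{K^2}{n^2}|X_n|^2\le|u_n|^2+C\Big(\frac{x_n}n+\frac1{n^2}\Big)(1+|u_n|^2).$$

Hence $u_n$ and $X_n$ are bounded. On a bounded set, (M1) and (M2) give $\langle x,M(x)\rangle\ge\kappa|x|^2$ for some $\kappa>0$. Lemma 1 now applies, and yields the stated rate because $\eta_{j+1}/\eta_j\to1$. The other assertions follow from (10), as $L_j^2\eta_j^{1/2}=o(j^{-2})$. ∎

To prove that $B_n$ is consistent we need many blocks in which the displacement is large compared with the distance to the root, and not too small compared with the errors.

**Lemma 2.** *Under the conditions of Theorem 1, almost surely for all large $J$, at least $J/(35L_J)$ indices $j\le J$ have both of the following properties:*

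(i) $|c_j-\theta|\le h_j/2$;

(ii) $\big|\sum_{n\in I(s)}e_n\big|\le J^{1/5}\ell_jh_j$ *for at least half of the possible values $s$ of $\tau_j$.*

**Proof.** Let $t_j=\sum_{i\ge j}r_i$. By Theorem 1 and (10), $t_j=O(\eta_j^{1/4})$. From (4),

$$|c_j-c_{j+1}|\le2^{-j}\sum_{n\le2^j}|\theta_n-c_{j+1}|\le2\big(r_{j+1}-2^{-\gamma(j+1)}\big).$$

The triangle inequality then gives $r_j\le4r_{j+1}$, so $t_j\le4t_{j+1}$. Since $c_j\to0$, we also get $|c_j|\le2t_{j+1}$ and $\mu_j\le r_j+|c_j|\le2t_j$.

Now $\log(t_j/t_{j+1})\le r_j/t_{j+1}\le4r_j/t_j$. Hence, for large $J$,

$$\sum_{j=1}^J\frac{r_j}{t_j}\ge\frac14\log\frac{t_1}{t_{J+1}}\ge\frac J{17L_J}.$$

Each term is at most 1, so at least $J/(34L_J)$ indices $j\le J$ satisfy $t_j\le34L_Jr_j$.

Next let

$$U_j=2^{(\gamma-1)j}\max_{n\in N_j}\Big|\sum_{k=2^j}^n\zeta_k\Big|.$$

Doob's inequality gives $\mathrm EU_j^2\le4\sigma_0^2$, so $\sum j^{-7/6}U_j^2<\infty$ a.s. Thus only $O(J^{5/6})$ indices $j\le J$ have $U_j>J^{1/6}$. From the indices found above discard these, and also those with $j<J^{1/2}$. For large $J$ at least $J/(35L_J)$ remain.

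Let $j$ be one of them. Then $L_J\le2L_j$, and for large $J$

$$\max(|c_j|,\mu_{j+1})\le2t_j\le136L_jr_j\le h_j/2. \tag{11}$$

This proves (i).

There are more than $2^{j-1}$ possible values of $s$. For all but at most $\ell_j=o(2^j)$ of them, $I(s)$ lies within one segment. For such $s$, summation by parts in $Y_n=G_n^{-1}(\theta_n-\theta_{n+1})$, together with (9), gives

$$\Big|\sum_{n\in I(s)}Y_n\Big|\le CL_j2^j\big(|\theta_s|+|\theta_{s+\ell_j}|+\mu_{j+1}\big).$$

At most $2^{j-4}$ indices $n\le2^{j+1}$ have $|\theta_n|>32\mu_{j+1}$, and they affect at most $2^{j-3}$ values of $s$. So by (11), $|\sum_{I(s)}Y_n|\le CL_j2^jh_j$ for at least half of all values of $s$. Furthermore, by (M3), (11), (Z3) and $h_j\ge2^{-\gamma j}$,

$$\sum_{n\in N_j}|M(X_n)|\le C2^jh_j,\qquad\Big|\sum_{n\in I(s)}(\zeta_n+\rho_n)\Big|\le(2U_j+C)2^{(1-\gamma)j}\le CJ^{1/6}2^jh_j.$$

Since $e_n=Y_n-M(X_n)-\zeta_n-\rho_n$ and $2^j\le L_J^5\ell_j$, these values of $s$ satisfy $|\sum_{I(s)}e_n|\le CL_J^5J^{1/6}\ell_jh_j$. This proves (ii). ∎

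**Theorem 2.** *Under (M1)–(M3) and (Z1)–(Z3), $B_n\to H$ almost surely.*

**Proof.** Fix coordinate vectors $v,v'$, put $\alpha=\langle v',Hv\rangle$, and fix $b\ne\alpha$. Let $\mathcal H_j=\mathcal F_{2^j-1}$. The quantities

$$w_j=(1-|c_j|/h_j)^+,\qquad M_j^\pm=\langle v',M(c_j\pm h_jv)\rangle,\qquad\alpha_j=\frac{M_j^+-M_j^-}{2h_j}$$

are $\mathcal H_j$-measurable. Define

$$V_j=\frac{M_j^++M_j^-}{2h_j}+\frac1{\ell_jh_j}\sum_{n\in I_j}\langle v',e_n\rangle,\qquad T_j=\frac1{\ell_jh_j}\sum_{n\in I_j}\langle v',\zeta_n\rangle.$$

We shall use the bounds $|\psi_J|\le2J^{1/4}$, $0<\psi_J'\le1$ and $|\psi_J''|\le J^{-1/4}$.

We have $\ell_jh_j\ge2^{(1-\gamma)j}L_j^{-3}$. By Theorem 1 and (Z3), for large $j$ with $v_j=v$,

$$\langle v',W_j\rangle=\alpha_j+\xi_j(V_j+T_j)+O(L_j^32^{-\delta j}),$$

and the error terms are summable. Replacing $\theta_n$ by 0 in the weights of (6) changes $F_n(b)$ by at most $2J^{5/4}2^J|\theta_n|$. This tends to zero, since for $n\in N_k$ we have $J\le k^{1/2}$ and $\theta_n=O(\eta_k^{1/2})$. Therefore

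$$F_n(b)=\sum_{j\le J}\phi_{jJ}+O(1),\qquad\phi_{jJ}=1\{v_j=v\}\,w_j\,\psi_J\big(\alpha_j-b+\xi_j(V_j+T_j)\big).$$

For each fixed $J$, $\phi_{jJ}$ is $\mathcal H_{j+1}$-measurable and bounded by $2J^{1/4}$. Azuma's inequality gives

$$\mathrm P\Big(\Big|\sum_{j\le J}\big[\phi_{jJ}-\mathrm E(\phi_{jJ}|\mathcal H_j)\big]\Big|>J^{4/5}\Big)\le2\exp(-J^{1/10}/32).$$

By the Borel–Cantelli lemma, the sum inside is $O(J^{4/5})$ a.s.

Given $\mathcal G_{2^j}$, the only random quantity in $\phi_{jJ}$ is $T_j$. It has conditional mean zero and conditional variance at most

$$\sigma_0^22^{(1-2\gamma)j}/(\ell_jh_j^2)\le\sigma_0^2L_j.$$

By Taylor's formula, deleting $T_j$ changes $\mathrm E(\phi_{jJ}|\mathcal H_j)$ by at most $\sigma_0^2L_JJ^{-1/4}$. These changes sum to $O(J^{4/5})$.

By (Z1), $V_j$ is determined by $\mathcal H_j$ and $\tau_j$, which are jointly independent of $(\xi_j,v_j)$. Since $\psi_J$ is odd,

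$$\tfrac12\big[\psi_J(a+V)+\psi_J(a-V)\big]=\frac a2\int_{-1}^1\psi_J'(V+ta)\,dt.$$

Averaging over $\xi_j$ and $v_j$, we obtain

$$F_n(b)=d^{-1}\sum_{j\le J}w_j\pi_{jJ}(\alpha_j-b)+O(J^{4/5})\quad\text{a.s.}, \tag{12}$$

where

$$\pi_{jJ}=\mathrm E\Big(\frac12\int_{-1}^1\psi_J'\big(V_j+t(\alpha_j-b)\big)\,dt\,\Big|\,\mathcal H_j\Big)\in(0,1].$$

If $w_j>0$, then $|c_j\pm h_jv|\le2h_j$. As $h_j\to0$, (M2) shows that $\alpha_j\to\alpha$ along these indices. So all but finitely many of them satisfy $(\alpha_j-b)/(\alpha-b)\ge\frac12$. The exceptions contribute $O(1)$ to (12).

For the indices of Lemma 2 we have $w_j\ge\frac12$. Also, for large $J$ and at least half of the values of $\tau_j$,

$$|V_j|+|\alpha_j-b|\le J^{1/5}+4K+|b|\le J^{1/4}.$$

Since $\psi_J'\ge\frac12$ on $[-J^{1/4},J^{1/4}]$, these indices have $\pi_{jJ}\ge\frac14$. Hence

$$\frac{F_n(b)}{\alpha-b}\ge\frac1{16d}\cdot\frac J{35L_J}-O(J^{4/5})\to\infty\quad\text{a.s.}$$

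Applying this to all rational $b\ne\alpha$ shows that the zero of $F_n$ eventually exists and tends to $\alpha$. The truncation is eventually inactive, which completes the proof. ∎

**Lemma 3.** *Under the same conditions, almost surely all but finitely many steps are Newton steps, and $A_n=nG_n$ satisfies $A_n\to H^{-1}$ and $A_{n+1}-A_n=o(1/n)$.*

**Proof.** By Theorem 2, $D_n/n\to H$. The two conditions on $D_m$ in (7) therefore hold for large $m$.

Apply Lemma 1 with $f_n=A_nM(X_n)$ and $g_n=G_nZ_n$. Since $X_n\to0$, we have $f_n=X_n+o(|X_n|)$ at Newton steps and $f_n=HX_n+o(|X_n|)$ at the others. So the hypotheses on $f_n$ hold. By (9) and summation by parts on each segment, the partial sums of $g_n$ within $N_j$ are $O(L_j^32^{-\delta j})$. Lemma 1 and (10) now give $\max_{N_j}|X_n|=O(2^{-aj})$ for some $0<a<\delta$. Consequently

$$\max_{m\in N_j}\Big|\sum_{k=2^j}^mY_k\Big|=O(2^{(1-a)j})=o(2^j\eta_j).$$

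Thus (7) holds from some block on, and $A_n=(D_n/n)^{-1}\to H^{-1}$. Finally,

$$A_{n+1}^{-1}-A_n^{-1}=(B_{n+1}-D_n/n)/(n+1)=o(1/n),$$

which gives the last assertion. ∎

The main result can now be proved.

**Theorem 3.** *Let $\theta_n$ and $X_n$ be given by (4)–(8), assume (M1)–(M3) and (Z1)–(Z3), and put $z_n=|\bar Z_n|+n^{-\gamma}$. Then almost surely the representation (2) holds for every $q>1$, and the cost satisfies (3).*

**Proof.** For a nonnegative sequence $y$ write $[y]_{n,p}=(n^{-1}\sum_{k\le n}y_k^p)^{1/p}$. Hardy's inequality (Hardy, Littlewood and Pólya (1952), Theorem 326), applied to $y_k^p$, states that

$$\sum_{k\ge1}[y]_{k,p}^q\le C_{p,q}\sum_{k\ge1}y_k^q\qquad(1\le p<q). \tag{13}$$

We shall apply it to sequences set equal to zero after the $n$th term.

Let $R_n=\theta_{n+1}+H^{-1}\bar Z_n$ and $y_n=|\theta_n|+z_n$. By (8),

$$k\theta_{k+1}-(k-1)\theta_k=\theta_k-A_kM(X_k)-A_kZ_k.$$

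Summing over $k$, and summing the last term by parts, we get

$$nR_n=\sum_{k\le n}\big(\theta_k-A_kM(X_k)\big)+n(H^{-1}-A_n)\bar Z_n+\sum_{k<n}k(A_{k+1}-A_k)\bar Z_k. \tag{14}$$

Fix $p>1$. By Lemma 3, the middle term is $o(nz_n)$ and the $k$th term of the last sum is $o(y_k)$. By (M2), the $k$th term of the first sum is also $o(y_k)$ for $k\notin\Pi=\bigcup_jI_j$. Since $\sum y_k=\infty$, all the terms of size $o(y_k)$ add up to $o(\sum_{k\le n}y_k)=o(n[y]_{n,p})$.

For $k\in I_j$, the term of the first sum is at most $C(y_k+|Q_j|)$ in norm. The set $\Pi$ has density zero, so Hölder's inequality gives $\sum_{k\le n,\,k\in\Pi}y_k=o(n[y]_{n,p})$. By (10), for $2^j\le n$,

$$|Q_j|\le3L_j^2[y]_{2^j,1}\le3L_j^2(n/2^j)^{1/p}[y]_{n,p}. \tag{15}$$

Hence

$$\sum_{2^j\le n}\ell_j|Q_j|\le Cn[y]_{n,p}\sum_{2^j\le n}L_j^{-3}(2^j/n)^{1-1/p}=o(n[y]_{n,p}).$$

We have shown that

$$R_n=o(z_n+[y]_{n,p})\quad\text{for every }p>1. \tag{16}$$

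Given $q>1$, use (16) with some $p\in(1,q)$ and then (13). This gives

$$\sum_{k\le n}|R_k|^q=o\Big(\sum_{k\le n}y_k^q\Big)+O(1). \tag{17}$$

Now $y_k\le|R_{k-1}|+Cz_{k-1}+z_k$ for $k\ge2$, and $z_1\ge1$. So (17) implies

$$\sum_{k\le n}y_k^q=O\Big(\sum_{k\le n}z_k^q\Big). \tag{18}$$

Substituting (18) in (16), with $p=q$, proves (2).

For the cost, let $\Gamma_n=\sum_{k\le n}|H^{-1}\bar Z_k|^2$. By (18), $\sum_{k\le n}y_k^2=O(\Gamma_n+\log n)$. Then (17) and the Cauchy–Schwarz inequality give

$$\sum_{k\le n}|\theta_{k+1}|^2=\Gamma_n+o(\Gamma_n+\log n).$$

By (15), the observations at the points $Q_j$ add at most

$$\sum_{2^j\le n}\ell_j|Q_j|^2\le C\sum_{2^j\le n}L_j^{-1}2^j[y]_{2^j,1}^2.$$

Let $y'$ be $y$ set equal to zero after the $n$th term. For $2^j\le n$ and $k\in N_j$ we have $[y]_{2^j,1}\le2[y']_{k,1}$. So (13) gives $\sum_{2^j\le n}2^j[y]_{2^j,1}^2\le C\sum_{k\le n}y_k^2$. Since $L_j\to\infty$, the added cost is $o(\Gamma_n+\log n)$. This proves (3). ∎

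In the two corollaries, $a_n>0$ is regularly varying with index $-\beta$, where $0<\beta<1$, and $n^{-\gamma}=O(a_n)$.

**Corollary 1.** *Assume the conditions of Theorem 3.*

(a) *If $\bar Z_n=O(a_n)$ a.s., then $\theta_{n+1}-\theta=-H^{-1}\bar Z_n+o(a_n)$ a.s.*

(b) *If $\sup_n\mathrm E|\bar Z_n/a_n|^p<\infty$ for some $p>1$, then both $\theta_{n+1}-\theta$ and $X_{n+1}-\theta$ equal $-H^{-1}\bar Z_n+o_P(a_n)$.*

**Proof.** Choose $1<q<1/\beta$, with $q\le p$ in case (b). Karamata's theorem gives $[a]_{n,q}=O(a_n)$. Thus $z_n+[z]_{n,q}$ is $O(a_n)$ almost surely in case (a), and in $L^q$ in case (b). Apply (2), and note that $\mathrm P(X_n\ne\theta_n)\le\ell_j2^{1-j}\to0$ for $n\in N_j$. ∎

**Corollary 2.** *Assume (M1)–(M3).*

(a) *Let $\gamma=\frac12$. Suppose that, given $\mathcal G_n$, $Z_n$ is distributed as $Z(X_n)$, where $\mathrm EZ(x)=0$ and $\sup_x\mathrm E|Z(x)|^2<\infty$. Suppose that the covariance matrix of $Z(x)$ is continuous at $\theta$, with value $\Sigma$ there, and that*

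$$\lim_{R\to\infty}\lim_{\epsilon\downarrow0}\sup_{|x-\theta|<\epsilon}\mathrm E\big(|Z(x)|^2;|Z(x)|>R\big)=0.$$

*Then $n^{1/2}(X_n-\theta)$ converges in law to $N(0,H^{-1}\Sigma H^{-T})$.*

(b) *Let $\theta_1$ and $\{Z_n\}$ be jointly independent of the random draws. Suppose that $\mathrm E|Z_n|^p$ and $\mathrm E|\bar Z_n/a_n|^p$ are bounded for some $p>1$. If $\bar Z_n/a_n$ converges in law to $\Lambda$, then $(X_n-\theta)/a_n$ converges in law to $-H^{-1}\Lambda$.*

*In both cases the same limit holds for $\theta_n$, and (3) holds a.s.*

**Proof.** (a) Take $\zeta_n=Z_n$. Since $X_n\to\theta$ a.s., the conditional covariances tend to $\Sigma$ and the conditional Lindeberg condition holds. By the martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1), $n^{1/2}\bar Z_n$ converges in law to $N(0,\Sigma)$. Apply Corollary 1(b) with $p=2$ and $a_n=n^{-1/2}$.

(b) Take $e_n=Z_n$. In view of Corollary 1(b), only the rate in (Z1) has to be checked. Let $n_k=k^s$ with an integer $s>2/\beta$. Markov's inequality and the Borel–Cantelli lemma give $\bar Z_{n_k}=O(n_k^{-\beta/4})$ a.s. The sum $\sum_{n_k<n\le n_{k+1}}|Z_n|$ has $L^p$ norm $O(n_k/k)$. By the same argument it is $O(n_kk^{-a})$ a.s. for $0<a<1-1/p$. So (Z1) holds with $\delta=\min(\beta/4,a/s)$. ∎

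For $d=1$, part (a) is the conclusion of Anbar's Theorem 3. It is obtained without his lower bound on $|M|$, his prior bounds on the slope, his higher moment condition or his nondegeneracy conditions. For scalar centred i.i.d. errors with variance $\sigma^2>0$, the right side of (3) is a.s. asymptotic to $\sigma^2\alpha^{-2}\log n$ (Lai and Robbins (1979)), and Corollary 1(a) transfers the law of the iterated logarithm to $\theta_n$.

With the same choice $\gamma=\frac12$, part (b) covers the following scalar errors.

- Centred stationary sequences with finite variance and $\operatorname{Var}\bar Z_n=O(1/n)$ which obey the central limit theorem. No mixing condition is needed.
- Centred stationary Gaussian sequences with covariances asymptotic to $ck^{-D}$, where $c>0$ and $0<D<1$. Then $n^{D/2}(X_n-\theta)$ is asymptotically normal with variance $2c/((1-D)(2-D)\alpha^2)$.
- Centred i.i.d. sequences attracted to a stable law of index in $(1,2)$. Their normalized sums have bounded moments of every order below the index (de Acosta and Giné (1979)).

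With $\gamma=1$, part (b) applies to all $0<\beta<1$ at once.

**Remark.** Markovian errors which depend on the design are included through the usual Poisson decomposition (Benveniste, Métivier and Priouret (1990)). Let $Y_n=f(X_n,\omega_n)$ with $f$ bounded, where $\omega_n$ has conditional law $P_{X_n}(\omega_{n-1},\cdot)$ given $\mathcal G_n$. Suppose that $f(x,\cdot)-M(x)=g_x-P_xg_x$, with $g$ bounded and $P_xg_x(\omega)$ Lipschitz in $x$ uniformly in $\omega$. Put

$$\zeta_n=g_{X_n}(\omega_n)-P_{X_n}g_{X_n}(\omega_{n-1}),\qquad\rho_n=Z_n-\zeta_n.$$

Telescoping, followed by (5) and (9), gives

$$\Big|\sum_{k\le n}\rho_k\Big|\le C+C\sum_{k<n}|X_{k+1}-X_k|=O(\log^2n).$$

So (Z1)–(Z3) hold with $e_n=0$ and $\gamma=\frac12$.

Anbar's process is not randomized, and it always observes at the current estimate. It remains to show that neither feature is compatible with Theorem 3. By a *procedure* we mean any rule giving $\theta_n$ and $X_n$ as measurable functions of $Y_1,\dots,Y_{n-1}$ and of auxiliary random numbers. Let $\mathcal C$ be the class of problems with $d=1$, with $M$ satisfying (M1)–(M3), and with non-random errors such that $\bar Z_n=O(n^{-1/4})$. In every such problem the process (4)–(8) satisfies almost surely

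$$\theta_{n+1}-\theta=-\bar Z_n/H+o(n^{-1/4}), \tag{19}$$

$$\sum_{k\le n}(X_k-\theta)^2=O(n^{1/2}). \tag{20}$$

**Theorem 4.** (a) *No non-randomized procedure satisfies (19) and (20) throughout $\mathcal C$.*

(b) *No procedure, randomized or not, with $X_n=\theta_n$ for all $n$ satisfies (19) almost surely throughout $\mathcal C$.*

**Proof.** Suppose that such a procedure exists. Put $x_n=2^{-j/4}$ for $n\in N_j$. Consider first the problem with $M(x)=x$ and errors defined by $\bar Z_n=-x_{n+1}$. In this problem (19) says that

$$\theta_n=x_n+o(n^{-1/4}). \tag{21}$$

(a) The design $X_n$ in this problem is non-random, and $\bar X_n=O(n^{-1/4})$ by (20). Hence the problem with function $2x$ and errors $Z_n-X_n$ belongs to $\mathcal C$. It produces the same observations. Applying (19) to it gives

$$\theta_{n+1}=\tfrac12(x_{n+1}+\bar X_n)+o(n^{-1/4}).$$

By (21), $\bar X_n=x_{n+1}+o(n^{-1/4})$, and so $X_n=nx_{n+1}-(n-1)x_n+o(n^{3/4})$. For $n=2^j-1$ this is of exact order $n^{3/4}$, contrary to (20).

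(b) By (21) and Egorov's theorem, there are an integer $j_0$, constants $\epsilon_j\to0$ with $0<\epsilon_j\le1/20$, and an event of positive probability on which

$$X_n\in S_j=\big[(1-\epsilon_j)2^{-j/4},(1+\epsilon_j)2^{-j/4}\big]\qquad(n\in N_j,\ j\ge j_0).$$

The intervals $S_j$ are disjoint, because $1.05/0.95<2^{1/4}$. Choose $j_1\ge j_0$ and put $a=1.05\cdot2^{-j_1/4}$. If $j_1$ is large, there is a subevent $\Omega'$ of positive probability on which no $X_n$ with $n<2^{j_0}$ satisfies $0<|X_n|\le a$. Define

$$\tilde M(x)=\begin{cases}x&\text{if }|x|>a,\\x+2^{-j/4}&\text{if }x\in S_j,\ j\ge j_1,\\2x&\text{otherwise,}\end{cases}\qquad\tilde Z_n=Z_n-x_n1\{n\ge2^{j_1}\}.$$

The ratio $\tilde M(x)/x$ lies in $[1,3]$ and tends to 2 as $x\to0$. So this problem belongs to $\mathcal C$ and has slope 2. By induction on $n$, it produces on $\Omega'$ the same observations as the first problem. Comparing (19) for this problem with (21) yields $\bar x_n=x_{n+1}+o(n^{-1/4})$. This is false, since $\bar x_n\ge x_n=2^{1/4}x_{n+1}$ for $n=2^j-1$. ∎

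Two limitations should be kept in mind. First, the standard of comparison throughout is the process (1) with known slope. For non-Gaussian or long-memory errors the sample mean need not be the best estimate of location, and no optimality beyond this comparison is asserted. Second, the results are asymptotic. The tuning sequences were chosen to simplify the proofs, and nothing is claimed about moderate sample sizes.
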